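\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Communication Complexity of\\ Securely Computing an Explicit Boolean Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice and Bob hold $n$ bits each, and Charlie is to learn a Boolean function
of their inputs. Without privacy, $2n$ bits of communication suffice. Data,
Prabhakaran and Prabhakaran asked for an explicit Boolean function for which
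security against one passively corrupt party forces Charlie to communicate
significantly more.

We answer this question unconditionally. There are a constant $\gamma>0$ and a
polynomial-time Boolean function for which, when $n$ is large, Charlie must
exchange at least $(2+\gamma)n$ bits in expectation on some input. The bound
allows arbitrary interaction, unlimited communication between Alice and Bob,
and correctness and privacy errors up to $\gamma$.

In the simultaneous-message model of Feige, Kilian and Naor, with perfect
security, the same function requires $(3+\gamma)n$ bits. The best published
bound for Boolean functions in that model is $3n-O(\log n)$, even for random
functions.

Both results come from a connection between secure computation and two-source
non-malleable extractors, which yields a new information inequality for
3-party protocols. The bounds concern a single evaluation. The constant
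$\gamma$ is small, and depends on the error exponent of an extractor of Li.
\end{abstract}

\tableofcontents

\section{Introduction}

Three parties joined by private links can compute any function so that no one
of them learns more than its own input and output \cite{BGW88,CCD88}. How much
communication this privacy costs is poorly understood. A circuit of size $S$
gives a protocol with $O(S)$ communication, so a superlinear lower bound for
an explicit function would be a superlinear circuit lower bound. Short of such
a breakthrough, the most one can prove for an explicit function is that
privacy costs a constant factor more than sending the inputs.

Data, Prabhakaran and Prabhakaran \cite{DPP14} studied this question when Alice
and Bob have the inputs, Charlie receives the output, and all three may
interact freely. They bounded the entropy of the transcript on each link, and
found an explicit function of two $n$-bit inputs for which Charlie must
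exchange $3n-1$ bits. That function has $n-1$ output bits, and their method
needs a long output: for a Boolean function it gives at most $n+1$ bits on each
of Charlie's links. They posed the Boolean case as an open problem.

Two difficulties stand in the way. The first is explicitness. Even without
interaction, the known bounds for Boolean functions use a random function, a
non-uniform one, or a complexity assumption \cite{FKN94,AHMS20}. The second is
interaction. Those proofs use the fact that, once the shared randomness is
fixed, any message of Alice can occur together with any message of Bob. A
Charlie who speaks can correlate his two links, so that only an exponentially
small fraction of the pairs occur. This paper overcomes both difficulties.

\subsection{Results and Techniques}

Our main result, Theorem~\ref{thm:main}, gives a constant $\gamma>0$ and a
polynomial-time family $f_n:\bits^n\times\bits^n\to\bits$ with the following
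properties for all large $n$.
\begin{itemize}
\item \emph{Interactive protocols.} Every protocol for $f_n$ with correctness
and privacy errors at most $\gamma$ has an input on which Charlie's two links
carry at least $(2+\gamma)n$ bits in expectation. Under perfect security this
holds on every input.

\item \emph{Simultaneous messages.} In every perfectly secure protocol for
$f_n$ in the model of \cite{FKN94}, the worst-case lengths of the two messages
add up to at least $(3+\gamma)n$.

\item \emph{Randomness.} Every perfectly secure protocol for $f_n$ uses at
least $(2+\gamma)n$ bits of entropy on some input. Two parties need as much
correlated randomness from a dealer to compute shares of $f_n$ with perfect
security.
\end{itemize}
As in \cite{DPP14}, a link is charged for the bits sent in both directions.
The bounds of \cite{DPP14} add up over many evaluations. We do not prove this
for ours.

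Write $M_{12},M_{23},M_{31}$ for the three transcripts, where Alice, Bob and
Charlie are parties $1,2,3$. The proofs have three ingredients.
\begin{itemize}
\item \emph{A cheap protocol is a tampering attack.} Once $M_{12}$ is fixed,
$M_{31}$ determines Alice's input and $M_{23}$ determines Bob's. Two values of
$M_{12}$ thus give two readings $(x,y)$ and $(x',y')$ of Charlie's view. The
passage from $x$ to $x'$ involves only Alice's side, and that from $y$ to $y'$
only Bob's. Privacy makes the readings differ, while correctness makes their
outputs agree. A \emph{two-source non-malleable extractor} is a function that
resists exactly this kind of attack.

\item \emph{An information inequality.} The outputs are known to agree only on
the views that Charlie's own messages allow. This set may be very sparse, but
it does not depend on $M_{12}$, and so Cauchy--Schwarz removes it. We obtain an
inequality (Lemma~\ref{lem:info}) that holds for every protocol computing a
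non-malleable extractor, secure or not. For a secure protocol it says that the
three transcripts are far from independent, and Charlie's links must pay for
the dependence.

\item \emph{Switching to inputs on which the function is constant.} For
simultaneous messages we compare a run on hard inputs with a run on trivial
ones. If the total length is close to $3n$, the comparison shows that one
message has about $2n$ bits and the other about $n$. We then replace the long
message by a monochromatic rectangle containing it. This removes $n$ bits from
the problem, and the tampering argument applies to what is left.
\end{itemize}
The comparison alone already gives an elementary example
(Theorem~\ref{thm:gated}). Under perfect security, a variant of the inner
product costs $3n\pm O(1)$ bits with simultaneous messages, while interaction
brings Charlie's cost down to $2n+O(1)$.

\subsection{Related Work}

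The interactive model, the cut-set argument and distribution switching are
taken from \cite{DPP14}; see also \cite{DPP16}. Statistical versions of
cut-set arguments appear in \cite{WW10}.

Private simultaneous messages (PSM) were introduced by Feige, Kilian and Naor
\cite{FKN94}, who stated a bound of $3n-O(1)$ for random Boolean functions.
Applebaum, Holenstein, Mishra and Shayevitz \cite{AHMS20} found a gap in that
proof and established $3n-O(\log n)$. Their bound also holds for a function
with polynomial-size circuits and, under a derandomization assumption, for a
polynomial-time function. This partial answer to the question of \cite{DPP14}
is the closest earlier work. Its hardness condition, the absence of large
disjoint rectangles on which the function looks the same, is a zero-error
relative of non-malleability. The idea of comparing two executions that give
Charlie the same view also comes from \cite{FKN94,AHMS20}. Recent accounts
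\cite{BPP26,GMPY26} list no better two-party bound.

Stronger bounds are known when the number of parties grows, both for PSM
\cite{BHILM20,HW26} and for interactive protocols \cite{DLN19}. As for upper
bounds, every function has a PSM protocol with $O(2^{n/2})$ bits \cite{BIKK14},
and Ball, Podolskii and Prior \cite{BPP26} recently reduced this to
$n^{O(\log n)}$.

Two-source non-malleable extractors were defined by Cheraghchi and Guruswami
\cite{CG14}. We need error $2^{-\Omega(n)}$, which Li \cite{Li23} achieved; see
\cite{Li26} for lower entropies. We use his constructions as a black box. Our
use of Cauchy--Schwarz follows the treatment of cylinder intersections by
Babai, Nisan and Szegedy \cite{BNS92}. Conditionally independent copies, which
we use for simultaneous messages, are familiar from \cite{ZY98}.

\section{Preliminaries}

\paragraph{Notation.}
Logarithms are binary, and distance between distributions is total variation
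distance. We write $P(a)$, $P(a,x|c)$ and so on for probabilities, with the
random variables indicated by the arguments. Throughout, $N=2^m$, the variables
$x,y$ range over $\bits^m$, and $\ip xy$ is their inner product modulo $2$.

\paragraph{Protocols.}
We use the well-formed protocols of \cite{DPP14}. Each message is a randomized
function of the sender's input and of the earlier messages on the sender's two
links. The protocol ends with probability one. We abbreviate the final
transcripts, which take countably many values, as
\[ A=M_{31},\qquad B=M_{23},\qquad C=M_{12}. \]
Charlie has no input, and his output $Z$ is a randomized function of $(A,B)$.
Messages come from prefix-free codes determined by the history of their link.
Hence the expected number of bits on a link is at least the entropy of its
transcript \cite[Appendix~B]{DPP14}.

Multiplying the probabilities of all the messages, and grouping the factors by
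sender, gives nonnegative functions $F_1,F_2,F_3$ such that on inputs
$(\bar x,\bar y)$,
\begin{equation}\label{eq:product}
P(a,b,c\mid \bar x,\bar y)=F_1(\bar x,a,c)\,F_2(\bar y,b,c)\,F_3(a,b).
\end{equation}

\paragraph{Secure Computation.}
A protocol for a Boolean function $f$ is \emph{$\delta$-secure} if the
following hold.
\begin{itemize}
\item On every input pair, $Z$ differs from the value of $f$ with probability
at most $\delta$.
\item Changing Bob's input changes the law of $(A,C)$ by at most $\delta$.
Changing Alice's input changes the law of $(B,C)$ by at most $\delta$.
\item On two input pairs with the same value of $f$, the laws of $(A,B)$ are
within distance $\delta$.
\end{itemize}
The case $\delta=0$ is \emph{perfect security}. It coincides with the notion of
\cite{DPP14} for any input distribution of full support.

\paragraph{Simultaneous Messages.}
In a \emph{perfect PSM protocol}, Alice and Bob share a random string $C$,
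independent of the inputs. They send $a_C(\bar x)\in\cA$ and
$b_C(\bar y)\in\cB$ to Charlie, who does not see $C$. Charlie always decodes
$f(\bar x,\bar y)$, and the law of the pair of messages depends only on this
value. Private coins can be included in $C$. The \emph{cost} is
$\log|\cA|+\log|\cB|$. Every function on a finite domain has such a protocol
\cite{FKN94}.

\subsection*{Non-Malleable Extractors and the Hard Function}

\begin{defn}[\cite{CG14}]
Let $1\le K_1,K_2\le N$. A function $h:\bits^m\times\bits^m\to\bits$ is
\emph{$(K_1,K_2,\eps)$-non-malleable} if the following holds. Let $X,Y$ be
independent, with $\max_xP(x)\le1/K_1$ and $\max_yP(y)\le1/K_2$. Let
$\varphi,\psi:\bits^m\to\bits^m$ be functions, at least one of which has no
fixed point. Then
\[ \bigl(h(X,Y),\,h(\varphi(X),\psi(Y))\bigr)\quad\text{is within $\eps$ of}\quad
   \bigl(U,\,h(\varphi(X),\psi(Y))\bigr), \]
where $U$ is an independent uniform bit.
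\end{defn}

We write $\chi(x,y)=(-1)^{h(x,y)}$. For $X,Y,\varphi,\psi$ as above,
\begin{equation}\label{eq:nm}
\bigl|\Ex[\chi(X,Y)\,\chi(\varphi(X),\psi(Y))]\bigr|\le2\eps .
\end{equation}
Also $h(X,Y)$ is within $\eps$ of uniform. So if $\eps<1/2$, then $h$ is not
constant on any rectangle with at least $K_1$ rows and at least $K_2$ columns.
We call $g:\bits^m\times\bits^m\to\bits$ \emph{$K_0$-Ramsey} if it is not
constant on any $K_0\times K_0$ rectangle.

\begin{fact}[Li \cite{Li23}]\label{fact:li}
There are a constant $0<\tau\le1/4$ and polynomial-time families $h,g$ such
that, for all large $m$, $h$ is $(N^{1/4},N^{3/4},N^{-\tau})$-non-malleable and
$g$ is $m^{O(1)}$-Ramsey.
\end{fact}

Theorem~1.11 of \cite{Li23} gives an explicit non-malleable extractor with
error $2^{-\Omega(k)}$ when one source has any constant entropy rate above
$2/3$ and the other has min-entropy $k$, at least a constant times $\log m$.
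We take rate $3/4$ and $k=m/4$, keep one output bit, and list the weaker source
first. Theorem~1.6 there gives a two-source extractor with error $1/4$ for
min-entropy $O(\log m)$, which serves as $g$.

\begin{defn}\label{def:f}
Given $h$ and $g$, put
\[ h_0\equiv0,\quad h_1\equiv1,\quad h_2(x,y)=h(x,y),\quad h_3(x,y)=h(y,x),\quad
   h_4=g,\quad h_5\equiv h_6\equiv h_7\equiv0 . \]
For \emph{tags} $s,t\in\{0,\dots,7\}$ define
\[ f_{h,g}\bigl((s,x),(t,y)\bigr)=
   \begin{cases} h_s(x,y)&\text{if }s=t,\\ \ip xy&\text{if }s\ne t.\end{cases} \]
Each input has $n=m+3$ bits.
\end{defn}

The inner product forces the transcripts to distinguish all inputs with a given
tag. Of the functions $h_s$, the interactive bound uses only $h_2$.

\section{Lower Bounds on Communication Complexity}\label{sec:lower}

Section~\ref{sec:prelim} identifies the quantity by which Charlie's
communication exceeds the input length. Section~\ref{sec:interactive} shows
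that this quantity is large. Section~\ref{sec:psm} treats simultaneous
messages.

\subsection{Preliminary Lower Bounds}\label{sec:prelim}

The first lemma adapts the cut-set and independence lemmas of \cite{DPP14} to
protocols with error. It is proved in Appendix~\ref{app:proofs}.

\begin{lem}\label{lem:cut}
Run a $\delta$-secure protocol for $f_{h,g}$ on inputs $(2,X)$ and $(2,Y)$,
where $X,Y$ are independent and uniform. Put $e=8\delta m+2$. Then each of
\[ I(X;A),\quad I(X;B,C),\quad I(Y;A,C),\quad H(X|A,C),\quad H(Y|B,C) \]
is at most $e$.
\end{lem}

Suppose that $H(A,B)$ is finite in this experiment. By the chain rule,
\[ H(A,B)=H(A|B,C)+H(B|A,C)+I(A,B;C)+I(A;B|C). \]
The lemma gives $H(A|B,C)\ge H(X|B,C)-H(X|A,B,C)\ge m-2e$, and likewise
$H(B|A,C)\ge m-2e$. Therefore
\begin{equation}\label{eq:excess}
H(A,B)\ \ge\ 2m-4e+\Delta,\qquad\text{where }\Delta=I(A,B;C)+I(A;B|C).
\end{equation}
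The quantity $\Delta$ vanishes exactly when the three transcripts are
independent. For independent inputs, the method of \cite{DPP14} bounds it from
below by the information that the output carries about $X$ and about $Y$. For
a Boolean function this is $O(1)$. We shall bound it by the strength of the
extractor instead.

\subsection{Non-Malleability and an Information Inequality for Protocols}\label{sec:interactive}

The next lemma is the common core of both lower bounds. One should think of
$u(c,a,x)$ as the probability, given $C=c$, that Alice has input $x$ and
transcript $a$, and of $v$ as the same for Bob. Conditions (a), (b) and (c)
then say that $c$ reveals little about the inputs, that $c$ reveals little
about $a$ or about $b$, and that $a$ reveals little about $x$.

\begin{lem}\label{lem:core}
Let $h$ be $(K_1,K_2,\eps)$-non-malleable, and let $L,D_1,D_2\ge1$. Let
$\pi(c)$, $p(a)$, $q(b)$ be probability distributions on countable sets.
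Suppose that complex functions $u(c,a,x)$ and $v(c,b,y)$ satisfy, for all
values of the free variables,
\begin{enumerate}
\item[(a)] $\sum_a|u(c,a,x)|\le L/N$ and $\sum_b|v(c,b,y)|\le L/N$;
\item[(b)] $\sum_x|u(c,a,x)|\le D_1\,p(a)$ and $\sum_y|v(c,b,y)|\le D_2\,q(b)$;
\item[(c)] $\tilde u(a,x)\le L\,p(a)/N$ and $\sum_x\tilde u(a,x)\le p(a)$,
where $\tilde u(a,x)=\sum_c\pi(c)|u(c,a,x)|$.
\end{enumerate}
Then $W(a,b)=\sum_{c,x,y}\pi(c)\,u(c,a,x)\,v(c,b,y)\,\chi(x,y)$ satisfies
\[ \Bigl(\sum_{a,b}|W(a,b)|\Bigr)^2\ \le\
   32\,LD_2\Bigl(\eps+\frac{K_1LD_1}{N}+\frac{K_2}{N}\Bigr). \]
\end{lem}

\begin{proof}
We first restate non-malleability for weights. For $N\times N$ matrices
$\Phi,\Psi$, put
\[ Q(\Phi,\Psi)=\sum_{x,x',y,y'}\Phi(x,x')\,\Psi(y,y')\,\chi(x,y)\,\chi(x',y'). \]
Write $\|\Phi\|_1=\sum_{x,x'}|\Phi(x,x')|$,
$\|\Phi\|_*=\max_x\sum_{x'}|\Phi(x,x')|$ and
$\operatorname{dg}\Phi=\sum_x|\Phi(x,x)|$. If $\Phi,\Psi$ are nonnegative and
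$\Phi$ has zero diagonal, we claim that
\begin{equation}\label{eq:weighted}
|Q(\Phi,\Psi)|\le2\eps\|\Phi\|_1\|\Psi\|_1+K_1\|\Phi\|_*\|\Psi\|_1+K_2\|\Phi\|_1\|\Psi\|_* .
\end{equation}
If $\|\Phi\|_1\le K_1\|\Phi\|_*$ or $\|\Psi\|_1\le K_2\|\Psi\|_*$, this follows
from the trivial bound $|Q|\le\|\Phi\|_1\|\Psi\|_1$. Otherwise, normalize
$\Phi$ and $\Psi$ to be the laws of independent pairs $(X,X')$ and $(Y,Y')$.
Then $P(x)\le1/K_1$ and $P(y)\le1/K_2$ for all $x,y$. We can realize
$X'=\varphi(X)$ and $Y'=\psi(Y)$ with random functions $\varphi,\psi$
independent of $(X,Y)$, where $\varphi$ has no fixed point. Applying
\eqref{eq:nm} for each choice of $\varphi,\psi$ proves \eqref{eq:weighted}.

Now let $\Phi,\Psi$ be complex. Remove the diagonal of $\Phi$, and split each
matrix into the positive and negative parts of its real and imaginary parts.
Applying \eqref{eq:weighted} to the sixteen pairs gives
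\begin{equation}\label{eq:complex}
|Q(\Phi,\Psi)|\le\|\Psi\|_1\operatorname{dg}\Phi
 +16\bigl(2\eps\|\Phi\|_1\|\Psi\|_1+K_1\|\Phi\|_*\|\Psi\|_1+K_2\|\Phi\|_1\|\Psi\|_*\bigr).
\end{equation}

We turn to $W$. By (b), we may discard every $a$ with $p(a)=0$ and every $b$
with $q(b)=0$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\Bigl(\sum_{a,b}|W(a,b)|\Bigr)^2\le\sum_{a,b}\frac{|W(a,b)|^2}{p(a)q(b)}
 =\Ex_{c,c'}\,Q(\Phi_{cc'},\Psi_{cc'}),
\end{equation}
where $c,c'$ are drawn independently from $\pi$ and
\[ \Phi_{cc'}(x,x')=\sum_a\frac{u(c,a,x)\overline{u(c',a,x')}}{p(a)},\qquad
   \Psi_{cc'}(y,y')=\sum_b\frac{v(c,b,y)\overline{v(c',b,y')}}{q(b)} . \]
Using (b) for the primed variable and then (a), we get for all $c,c'$
\[ \|\Phi_{cc'}\|_*\le LD_1/N,\qquad\|\Psi_{cc'}\|_*\le LD_2/N,\qquad
   \|\Psi_{cc'}\|_1\le LD_2 . \]
The same estimates show that all sums converge absolutely. By (c),
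\[ \Ex\|\Phi_{cc'}\|_1\le\sum_a\frac{(\sum_x\tilde u(a,x))^2}{p(a)}\le1,\qquad
   \Ex\operatorname{dg}\Phi_{cc'}\le\sum_{a,x}\frac{\tilde u(a,x)^2}{p(a)}\le\frac LN . \]
By \eqref{eq:complex}, the right side of \eqref{eq:cs} is at most
$LD_2\,(L/N+32\eps+16K_1LD_1/N+16K_2/N)$. Since $K_1D_1\ge1$, the lemma follows.
\end{proof}

We now turn Lemma~\ref{lem:core} into a statement about protocols. It makes no
privacy assumption.

\begin{lem}[Information inequality]\label{lem:info}
Let $h$ be $(K,K,\eps)$-non-malleable, and put
$\lambda=\min\{\log(1/\eps),\log(N/K)\}$. Consider any protocol in which Alice
and Bob have independent uniform inputs $X,Y\in\bits^m$, and Charlie outputs a
bit that equals $h(X,Y)$ with probability at least $3/4$. Then
\[ I(X;A)+I(X;C)+I(Y;C)+I(A;C)+I(B;C)+I(A,X;B,Y|C)\ \ge\ \frac{\lambda}{24}-7 . \]
\end{lem}

\begin{proof}
Let $J$ be the left side, which we may assume finite. Define $D$ by
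$\log D=4J+24$. The six terms of $J$ are the expected logarithms of the ratios
\[ \frac{P(x|a)}{P(x)},\quad\frac{P(x|c)}{P(x)},\quad\frac{P(y|c)}{P(y)},\quad
   \frac{P(a|c)}{P(a)},\quad\frac{P(b|c)}{P(b)},\quad
   \Lambda=\frac{P(a,x,b,y|c)}{P(a,x|c)\,P(b,y|c)} . \]
Each is a likelihood ratio $P/P'$ of two probability distributions. The negative
part of its logarithm has expectation at most
$\max_{0<t\le1}t\log(1/t)<1$. So by Markov's inequality, the probability that
some ratio exceeds $D$ is at most $(J+6)/\log D=1/4$.

Let $G_1(c,a,x)\in\bits$ indicate that the first, second and fourth ratios are
at most $D$. Let $G_2(c,b,y)$ indicate the same for the third and fifth. The
weight $w=G_1G_2\min\{1,D^2/\Lambda^2\}$ lies in $[0,1]$, and equals $1$ with
probability at least $3/4$. Put $\sigma(a,b)=\Ex[(-1)^Z|a,b]$. Correctness
gives $\Ex[\sigma(A,B)\chi(X,Y)]\ge1/2$, and hence
\begin{equation}\label{eq:adv}
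\frac14\le\Ex[w\sigma\chi]
 =\sum P(c)\,P(a,x|c)\,P(b,y|c)\,G_1G_2\,\min\{\Lambda,D^2/\Lambda\}\,\sigma(a,b)\,\chi(x,y).
\end{equation}
The sum is over tuples with $P(c,a,x)>0$ and $P(c,b,y)>0$. Those with
$\Lambda=0$ contribute nothing, and we set $\sigma=0$ where it is undefined.

By \eqref{eq:product}, on these tuples
$\Lambda=\Lambda_1(c,a,x)\,\Lambda_2(c,b,y)\,\Lambda_3(a,b)$ with nonnegative
factors. We have no bound on the individual factors, so we replace them by
phases. A standard Cauchy variable $\theta$ satisfies
$\Ex\exp(i\theta t)=\exp(-|t|)$. With the convention $0^{i\theta}=0$, this
gives
\[ \min\{\Lambda,D^2/\Lambda\}
   =D\;\Ex_\theta\bigl[D^{-i\theta}\Lambda_1^{i\theta}\Lambda_2^{i\theta}\Lambda_3^{i\theta}\bigr]. \]
Put
\[ u_\theta(c,a,x)=P(a,x|c)\,G_1\Lambda_1^{i\theta},\qquad
   v_\theta(c,b,y)=P(b,y|c)\,G_2\Lambda_2^{i\theta}, \]
with value zero where the probability is zero. Let $\pi,p,q$ be the laws of
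$C,A,B$, and let $W_\theta$ be the resulting sum in Lemma~\ref{lem:core}. The
remaining factor $\sigma\Lambda_3^{i\theta}$ depends only on $(a,b)$ and has
modulus at most one. So \eqref{eq:adv} implies
\[ \frac14\le D\;\Ex_\theta\sum_{a,b}|W_\theta(a,b)| . \]

The hypotheses of Lemma~\ref{lem:core} hold with $L=D_1=D_2=D$. Indeed, (a)
comes from truncating the second and third ratios, (b) from the fourth and
fifth, and (c) from the first. Therefore
\[ \frac1{16D^2}\le32D^2\Bigl(\eps+\frac{KD^2}N+\frac KN\Bigr)\le96\,D^4\,2^{-\lambda}. \]
Thus $6\log D\ge\lambda-11$, that is, $24J\ge\lambda-155$.
\end{proof}

\begin{thm}\label{thm:interactive}
Let $h$ and $\lambda$ be as in Lemma~\ref{lem:info}, let $g$ be arbitrary, and
let $\delta\le1/4$. On inputs $(2,X),(2,Y)$ with $X,Y$ independent and uniform,
every $\delta$-secure protocol for $f_{h,g}$ satisfies
\[ H(M_{31},M_{23})\ \ge\ 2m+\frac\lambda{48}-52\,\delta m-17 . \]
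If $\delta=0$, then $H(M_{31})+H(M_{23})\ge2m+\lambda/48-17$ under every input
distribution.
\end{thm}

\begin{proof}
We may assume $H(A,B)<\infty$. With the tags fixed to $2$, the protocol
computes $h$, so Lemma~\ref{lem:info} applies. By Lemma~\ref{lem:cut}, each of
the first three terms in it is at most $e$. For the others,
\begin{align*}
I(A;C)+I(B;C)&\le2I(A,B;C),\\
I(A,X;B,Y|C)&\le I(A;B|C)+H(X|A,C)+H(Y|B,C)\le I(A;B|C)+2e .
\end{align*}
Hence $2\Delta+5e\ge\lambda/24-7$. By \eqref{eq:excess},
$H(A,B)\ge2m+\lambda/48-6.5e-3.5$, which gives the first claim.

The second claim is distribution switching. Under perfect security, the law of
$A$ is determined by the output, and it is also determined by Alice's input.
For $x\ne0$, her input $(0,x)$ is consistent with both outputs. So $A$ has the
same law on all input pairs, and so does $B$. Thus $H(A)+H(B)$ does not depend
on the input distribution, and it is at least the joint entropy bounded above.
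\end{proof}

\subsection{Distribution Switching and Improved Lower Bounds for Simultaneous Messages}\label{sec:psm}

Fix a perfect PSM protocol for $f_{h,g}$. We may identify $C$ with the pair of
encoding functions, so that it takes finitely many values, each with positive
probability. For each $c$ and each tag $s$, the map $x\mapsto a_c(s,x)$ is
injective, because a column with another tag distinguishes any two values of
$x$. The same holds for Bob. So the messages for tag $s$ form an $N\times N$
rectangle
\[ R_c^s=\{a_c(s,x):x\in\bits^m\}\times\{b_c(s,y):y\in\bits^m\}\subseteq\cA\times\cB, \]
on which Charlie's decoder is a copy of $h_s$.

For $s\in\{2,3,4\}$, we define \emph{experiment $s$} as follows. Run the
protocol on $(s,X),(s,Y)$, with $X,Y$ independent and uniform. Let $Z$ be the
output, and let $\mu$ be the law of the messages $(A,B)$. Write
$R_c^s=S_c\times T_c$.

There is a second way to sample from $\mu$. Draw a bit $Z'$ with the law of
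$Z$, and an independent shared string $C'$. Put $R=R_{C'}^{Z'}$, and pick a
uniform point of $R$. Since $h_0\equiv0$ and $h_1\equiv1$, privacy implies that
this point has law $\mu$. The decoder takes a single value $z(r)$ on each
possible value $r=S_r\times T_r$ of $R$.

We add $R$ to experiment $s$ by drawing it from its conditional law given that
the point is $(A,B)$. Its marginal law is unchanged, and on the support of $\mu$,
\begin{equation}\label{eq:joint}
P(c,r,a,b)=\frac{P(c)\,P(r)}{N^4\,\mu(a,b)}\;\one[a\in S_c\cap S_r]\;\one[b\in T_c\cap T_r].
\end{equation}

\begin{lem}\label{lem:overlap}
In experiment $s$, each of the following events has probability at least $4/5$:
\[ |S_C\cap S_R|\ge\frac{N^2}{100|\cA|},\qquad\qquad
   |T_C\cap T_R|\ge\frac{N^2}{100|\cB|}. \]
\end{lem}

The proof is a short count, given in Appendix~\ref{app:proofs}.

\begin{thm}\label{thm:psm}
Let $0<\tau\le1/4$ with $N^{-\tau}\le1/6$. Let $h$ be
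$(N^{1/4},N^{3/4},N^{-\tau})$-non-malleable, and let $g$ be $K_0$-Ramsey. Every
perfect PSM protocol for $f_{h,g}$ has cost at least
\[ 3m+\frac{\tau m}4-\log K_0-14 . \]
\end{thm}

\begin{proof}
Put $E=100K_0|\cA||\cB|/N^3$. It suffices to show that $\log E\ge\tau m/4-7$.

\smallskip\noindent\emph{Step 1: one message is short.}
In experiment $4$, both events of Lemma~\ref{lem:overlap} hold together with
positive probability. The intersection $R_C^4\cap R$ corresponds to a rectangle
on which $g$ is constant. Hence $\max\{|\cA|,|\cB|\}>N^2/(100K_0)$. We assume
that $|\cA|$ is the maximum. Otherwise, exchange Alice and Bob, and use tag $3$
in place of tag $2$ below. We then have
\[ N\le|\cB|\le EN,\qquad|\cA||\cB|\le EN^3, \]
and in particular $E\ge1$. If $E>N^{1/4}/100$ we are done, so assume that
$N/(100E)\ge N^{3/4}$.

\smallskip\noindent\emph{Step 2: the rectangle replaces the long message.}
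Consider experiment $2$, and let $\cG$ be the event that
\[ \mu(A,B)\ge\frac1{10EN^3}\qquad\text{and}\qquad|T_C\cap T_R|\ge\frac N{100E}. \]
The first condition fails with probability at most $1/10$. By
Lemma~\ref{lem:overlap}, $\Pr[\cG]\ge7/10$. We apply Lemma~\ref{lem:core} with
$r$ in the role of $a$. Let $\pi$ and $p$ be the laws of $C$ and $R$, let $q$
be uniform on $\cB$, and put
\[ u(c,r,x)=\Pr[R=r,\ X=x,\ \cG\mid C=c],\qquad
   v(c,b,y)=\frac1N\,\one[b=b_c(2,y)]. \]
We check the hypotheses with $L=3$, $D_1=10EN^{1/4}$ and $D_2=E$.

For (a), we have $\sum_ru(c,r,x)\le P(x|c)=1/N$ and $\sum_bv(c,b,y)=1/N$.

For (b), injectivity gives $\sum_yv(c,b,y)\le1/N\le E/|\cB|$. Next, suppose
that $\sum_xu(c,r,x)>0$. Then $|T_c\cap T_r|\ge N^{3/4}$. The intersection
$R_c^2\cap r$ corresponds to a rectangle on which $h$ is constant, so
$|S_c\cap S_r|<N^{1/4}$. The intersection therefore has at most $N^{5/4}$
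points. By \eqref{eq:joint} and the first condition in $\cG$,
\[ \sum_xu(c,r,x)\le P(r)\cdot N^{5/4}\cdot\frac{10EN^3}{N^4}=D_1P(r). \]

For (c), note that $\tilde u(r,x)\le P(r,x)$. The rectangle $R$ is generated
from $(A,B)$, so by privacy it is independent of $X$ given $Z$. Moreover
$Z=z(R)$, and each value of $Z$ has probability at least
$1/2-N^{-\tau}\ge1/3$. Hence $P(x|r)=\Pr[X=x\mid Z=z(r)]\le3/N$.

Lemma~\ref{lem:core} now gives
\begin{equation}\label{eq:psmupper}
\Bigl(\sum_{r,b}|W(r,b)|\Bigr)^2
 \le96E\bigl(N^{-\tau}+30EN^{-1/2}+N^{-1/4}\bigr)\le3072\,E^2N^{-\tau}.
\end{equation}

\smallskip\noindent\emph{Step 3: correctness prevents cancellation.}
Let $b\in T_r$, and consider a nonzero term $(c,x,y)$ of $W(r,b)$. Then
$a_c(2,x)\in S_r$ and $b_c(2,y)=b$. This pair of messages lies in $r$, so
$h(x,y)=z(r)$. All terms of $W(r,b)$ thus have the same sign, and
\[ \sum_r\sum_{b\in T_r}|W(r,b)|
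   =\sum_{c,r,x}P(c)\,u(c,r,x)\,\frac{|T_c\cap T_r|}N
   \ge\frac{\Pr[\cG]}{100E}\ge\frac7{1000E}. \]
Comparing with \eqref{eq:psmupper} gives $E^4\ge2^{-26}N^\tau$, as required.
\end{proof}

\section{Lower Bounds on Randomness}

Theorem~\ref{thm:interactive} bounds the joint entropy of Charlie's two
transcripts. Under perfect security, at most one bit of this entropy comes from
the inputs. The rest must come from the parties' coins.

The theorem also applies to two parties helped by a dealer. In a \emph{dealer
protocol} for $f$, Alice and Bob receive finite random strings $V_1$ and $V_2$,
jointly independent of the inputs. They interact, and end with one bit each.
The XOR of these bits must always be the value of $f$. The law of each party's
view, including its final bit, must not depend on the other party's input.

\begin{thm}\label{thm:random}
Let $h$ and $\lambda$ be as in Lemma~\ref{lem:info}, and let $g$ be arbitrary.
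\begin{enumerate}
\item Every perfectly secure protocol for $f_{h,g}$ has a fixed input pair on
which the transcripts have joint entropy at least $2m+\lambda/48-18$.
\item Every dealer protocol for $f_{h,g}$ has $H(V_1,V_2)\ge2m+\lambda/48-19$.
\end{enumerate}
\end{thm}

\begin{proof}
In the experiment of Theorem~\ref{thm:interactive}, privacy against Charlie
gives $H(A,B|X,Y)=H(A,B|Z)\ge H(A,B)-1$. Some input pair attains at least this
average, which proves the first part.

For the second part, let Charlie act as the dealer. At the end, Alice sends Bob
a fresh uniform bit. Each of them adds it to their final bit and sends the
result to Charlie. This is a perfectly secure 3-party protocol, and it has
$H(A,B)\le H(V_1,V_2)+2$.
\end{proof}

\section{Application to Specific Functions}\label{sec:applications}

\paragraph{Separating Secure and Insecure Computation for a Boolean Function.}
Let $f_n=f_{h,g}$, with $h,g$ from Fact~\ref{fact:li} and $m=n-3$. This family
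is computable in polynomial time.

\begin{thm}\label{thm:main}
There is a constant $\gamma>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item Every $\gamma$-secure protocol for $f_n$ has an input pair on which
Charlie's two links carry at least $(2+\gamma)n$ bits in expectation.
\item Every perfectly secure protocol for $f_n$ satisfies
$H(M_{31})+H(M_{23})\ge(2+\gamma)n$ under every input distribution.
\item Every perfect PSM protocol for $f_n$ has cost at least $(3+\gamma)n$.
\item For $f_n$, both entropies in Theorem~\ref{thm:random} are at least
$(2+\gamma)n$.
\end{enumerate}
\end{thm}

\begin{proof}
The function $h$ is in particular $(N^{3/4},N^{3/4},N^{-\tau})$-non-malleable,
so we may take $\lambda=\tau m$. Put $\gamma=\tau/3000$. Then
$\tau/48-52\gamma\ge10\gamma$, and Theorems~\ref{thm:interactive}
and~\ref{thm:random} give bounds of at least $(2+10\gamma)m-19$. This proves
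parts 2 and 4. Part 1 follows because expected length is at least entropy, and
some input pair attains at least the average length. Theorem~\ref{thm:psm}
gives $(3+\tau/4)m-O(\log m)$, which proves part 3.
\end{proof}

\paragraph{Communication-Ideal Protocols and Secret Sharing.}
A perfectly secure protocol is called communication-ideal in \cite{DPP14} if it
minimizes the entropy on all three links at once. The general protocol of
\cite{FKN94} computes any Boolean function with $n+1$ bits on the Bob--Charlie
link. Its mirror image does so with $n+1$ bits on the Alice--Charlie link. By
part 2 of Theorem~\ref{thm:main}, every perfectly secure protocol for $f_n$
exceeds the optimum on one of these links by $\Omega(n)$ bits.

The theorem also separates secure computation of $f_n$, by $\Omega(n)$ bits,
from the correlated multi-secret sharing of \cite{DPP14}, in which an
omniscient dealer produces the three transcripts. On inputs $\bar x,\bar y$,
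that dealer can choose uniform strings $U_1,U_2$ and a uniform bit $U_3$, and
set
\[ M_{12}=(U_1,U_2),\qquad M_{31}=(\bar x\oplus U_1,\,U_3),\qquad
   M_{23}=(\bar y\oplus U_2,\,U_3\oplus f_n(\bar x,\bar y)). \]
Charlie's shares then have only $2n+2$ bits in total.

\paragraph{Separating Interaction from Simultaneous Messages.}
Define \textsc{gated-ip} on inputs $(s,x),(t,y)\in\bits\times\bits^m$ to be
$(1-st)\ip xy$. Here $n=m+1$. The following theorem needs no extractors, and is
proved in Appendix~\ref{app:gated}.

\begin{thm}\label{thm:gated}
The least cost of a perfect PSM protocol for \textsc{gated-ip} lies between
$3m-1$ and $3m+O(1)$. There is a perfectly secure interactive protocol for it
in which Charlie's links carry $2m+O(1)$ bits.
\end{thm}

So a lower bound for simultaneous messages need not survive interaction, even
at the level of $3n$.

\paragraph{Open Problems.}
We have not estimated $\tau$, and hence $\gamma$. It would be good to reach
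$3n$ in the interactive model with an explicit Boolean function, or to prove a
linear excess there for a function as simple as \textsc{gated-ip}. We also do
not know whether the excess for $f_n$ persists, under perfect security, when
many instances are evaluated together.

\appendix

\section{Proofs Omitted from Section~\ref{sec:lower}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
We begin with a continuity bound. Let $V$ take at most $N$ values, and suppose
that the conditional laws of $T$ given $V$ are all within $\delta$ of one fixed
law. Then
\begin{equation}\label{eq:cont}
I(V;T)\le\delta m+1 .
\end{equation}
To see this, couple $T$ with a variable $T'$ independent of $V$, so that
$O=\one[T\ne T']$ has expectation at most $\delta$. Then
$I(V;T)\le I(V;O|T')+I(V;T|T',O)\le1+\delta m$.

Privacy against Bob and \eqref{eq:cont} give $I(X;B,C)\le\delta m+1$.
Symmetrically, $I(Y;A,C)\le\delta m+1$. Next, condition on the value of
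$h(X,Y)$. Privacy against Charlie lets us apply \eqref{eq:cont} to $X$ and $A$,
so
\[ I(X;A)\le1+I(X;A\mid h(X,Y))\le\delta m+2 . \]

It remains to recover $X$ from $(A,C)$. Suppose Bob's input is $(0,y)$. By
\eqref{eq:product}, the conditional law of $B$ given $(A,C)=(a,c)$ is
proportional to $F_2((0,y),b,c)\,F_3(a,b)$, whatever Alice's input is. So the
conditional probability that $Z=1$ is a function $\zeta(a,c,y)\in[0,1]$. We set
it to zero where it is undefined. On inputs $(2,x),(0,y)$, correctness gives
\[ \Ex\,\bigl|\zeta(A,C,y)-\ip xy\bigr|\le\delta . \]
By privacy against Alice, this expectation is at most $2\delta$ when Bob's
actual input is $(2,Y)$, with $y$ still fixed.

Now average over $x$ and $y$, and apply Markov's inequality. In the experiment
of the lemma, with probability at least $1-8\delta$,
\[ \frac1N\sum_y\bigl|\zeta(A,C,y)-\ip Xy\bigr|<\frac14 . \]
Distinct linear functions differ on half of all $y$. So for given $(A,C)$, at
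most one value of $X$ satisfies this inequality. Fano's inequality gives
$H(X|A,C)\le8\delta m+1$. The bound on $H(Y|B,C)$ is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
By symmetry we treat only the first event. Put $K=N^2/(100|\cA|)$, and write
$\mu(b)$ for the marginal of $\mu$. The pairs with
$\mu(a,b)<\mu(b)/(10|\cA|)$ have total probability at most $1/10$.

Since $B$ is uniform on $T_C$ given $C$, and uniform on $T_R$ given $R$,
\[ \sum_{c:\,b\in T_c}P(c)=\sum_{r:\,b\in T_r}P(r)=N\mu(b). \]
Sum \eqref{eq:joint} over the remaining pairs $(a,b)$, and over all $(c,r)$
with $|S_c\cap S_r|<K$. For each $(c,r,b)$ there are fewer than $K$ choices of
$a$, so the sum is at most
\[ \sum_{b:\,\mu(b)>0}K\cdot\frac{10|\cA|}{N^4\mu(b)}\cdot\bigl(N\mu(b)\bigr)^2
   =\frac{10K|\cA|}{N^2}=\frac1{10}. \]
Hence $\Pr[\,|S_C\cap S_R|<K\,]\le1/5$.
\end{proof}

\section{Details Omitted from Section~\ref{sec:applications}}\label{app:gated}

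\begin{proof}[Proof of Theorem~\ref{thm:gated}]
\emph{The lower bound.} We use the collision argument of \cite{FKN94,AHMS20},
but give the two executions different input distributions. In the first, both
tags are $0$, and $(x,y)$ is uniform among the pairs with $\ip xy=0$. There are
at least $N^2/2$ such pairs. In the second, which is independent of the first,
both tags are $1$ and $(x',y')$ is uniform. Both outputs are $0$. So the two
pairs of messages have the same law, and they coincide with probability at
least $1/(|\cA||\cB|)$.

Fix the two shared strings $c,c'$. The maps $x'\mapsto a_{c'}(1,x')$ and
$y'\mapsto b_{c'}(1,y')$ are injective, by correctness when the other tag is
$0$. Let $S$ be the set of $x$ for which $a_c(0,x)$ is in the image of the
first map, and define $T$ likewise for Bob. By correctness, $\ip xy=0$ on
$S\times T$. So $S$ and $T$ span orthogonal subspaces, and $|S||T|\le N$. A
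collision requires $(x,y)\in S\times T$, and then occurs for just one
$(x',y')$. Its probability is therefore at most
$N/\bigl((N^2/2)\cdot N^2\bigr)=2/N^3$. Hence $|\cA||\cB|\ge N^3/2$.

\smallskip\noindent\emph{The PSM protocol.} From here on, arithmetic is modulo
$2$. Put $w=\ip xy$ and $d=1-st$, so that the output is $wd$. Alice and Bob
share uniform vectors $p_1,p_2,q$ and uniform bits $r_1,r_2,r_3,k_1,k_2$. Let
$x_1=x$ and $x_2=r_3x$. Bob sends $y+q$. For $j=1,2$,
\[ \text{Alice sends } x_j+p_j\ \text{ and }\ \ip{x_j}{q}+k_j,\qquad
   \text{Bob sends } \ip{p_j}{y+q}+k_j+r_j . \]
Adding $\ip{x_j+p_j}{y+q}$ to the two bits gives $\ip{x_j}y+r_j$. For fixed
inputs and fixed $r_1,r_2,r_3$, the messages are uniform subject to these two
values, which are
\[ z_1=w+r_1,\qquad z_2=r_3w+r_2 . \]
With fresh shared randomness, the parties also run a constant-size PSM protocol
on inputs $(s,r_1,r_2,r_3)$ and $t$, delivering
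\[ z_3=d+r_3,\qquad z_4=r_1d+r_1r_3+r_2 . \]
The bits $z_1,z_2,z_3$ are independent and uniform, and $z_1z_3+z_2+z_4=wd$. So
Charlie learns the output and nothing else. The cost is $3m+O(1)$.

\smallskip\noindent\emph{The interactive protocol.} We use Beaver's method
\cite{Bea91}. Charlie picks uniform vectors $p,q$ and a uniform bit $k$. He
sends $(p,k)$ to Alice and $(q,\ip pq+k)$ to Bob. Alice sends $x+p$ to Bob, and
Bob sends $y+q$ to Alice. They compute, respectively,
\[ w_1=\ip{x}{y+q}+k,\qquad w_2=\ip{x+p}{q}+\ip pq+k, \]
so that $w_1+w_2=\ip xy$. Finally they run a constant-size PSM protocol for
$(1-st)(w_1+w_2)$, whose shared string Alice draws and sends to Bob.

What Alice receives has the same law on all inputs, and so does what Bob
receives. Given $(p,q,k)$, the law of what Charlie receives depends only on the
output. His links carry $2m+O(1)$ bits.
\end{proof}

\end{document}
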